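# The Distribution of Large Counts in Conditional-mean Multiplicative Operator Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative error models for counts (CMEMs) replace the product of conditional mean and innovation by a random integer-valued operator. The two main choices, Poisson compounding and the binomial multiplicative operator, lead to the same mean and to the same Pareto tail index $\kappa$. It is shown that they nevertheless spread the tail mass over the integers in very different ways. For bounded innovations and almost all parameters with a Pareto tail, the Poisson operator obeys the local limit theorem $P(X_t=k)\sim c\,k^{-\kappa-1}$, while the binomial operator does not. If the innovations take at most three values, the large counts of the binomial CMEM are even confined to a sparse set. For an open set of parameters of full measure, there is a set of integers with only $O(x^{1-\delta})$ elements below $x$ that contains a count exceeding $x$ with conditional probability $1-O(x^{-\delta})$. The proof relates the operator's rounding errors to a directed polymer in dimension $1+2$.

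**Key words:** Count time series; directed polymer; INGARCH models; local limit theorem; multiplicative operator; Pareto tail.

## 1 Introduction

A *multiplicative error model* (MEM) in the sense of Engle (2002) writes a positive observation as its conditional mean times an innovation with mean one. Such a product is generally not an integer. For count data, Weiß and Zhu (2024) therefore proposed the *count MEM* (CMEM). With an INGARCH$(1,1)$ recursion for the conditional mean, it reads
$$
X_t=M_t\odot\epsilon_t,\qquad M_{t+1}=a_0+a\,X_t+b\,M_t. \tag{1.1}
$$
Here, the $\epsilon_t$ are i.i.d. counts with mean one, and the random operator $\odot$ is executed independently at each time. The *compounding operator with Poisson counting series* and the *binomial multiplicative operator* are given by
$$
m\bullet\epsilon\sim\text{Poi}(m\,\epsilon)\qquad\text{and}\qquad m\otimes\epsilon=\lfloor m\rfloor\,\epsilon+\text{Bin}\big(\epsilon,\{m\}\big), \tag{1.2}
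$$
respectively, where $\{m\}=m-\lfloor m\rfloor$. Related multiplicative count models are due to Aknouche and Scotto (2024) and Aknouche et al. (2023).

Weiß and Zhu describe the marginal distribution through its first two moments. In their simulations, confusing the two operators has little effect on the fit. Since a MEM is designed to produce occasional large values, it is natural to ask *which large counts a CMEM actually produces, and whether this depends on the operator*.

The existing theory concerns tail probabilities. Kesten (1973) and Goldie (1991) obtained Pareto tails for random recursions. Basrak and Kevei (2022), whose work is closest to ours, did so for branching processes with immigration in a random environment; also see Kevei (2024). Their approach gives $P(X_t>x)\sim c\,x^{-\kappa}$ with the same $\kappa$ for both operators. We are not aware of corresponding results for the probability mass function (pmf). The difficulty is that the innovations are discrete, so they provide no smoothing.

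In this article, we study the pmf for bounded innovations. For the Poisson operator, we prove that $k^{\kappa+1}P(X_t=k)$ converges. For the binomial operator, we prove that it fails to converge whenever $a,b$ are algebraically independent. Our main result concerns the binomial operator with innovations taking at most three values, such as the three-point distributions on $\{0,1,2\}$ used by Weiß and Zhu. For an open set of parameters of full measure, there are $\delta>0$ and $S\subset\mathbb N_0$ with
$$
\#\big(S\cap[0,x]\big)=O(x^{1-\delta})\qquad\text{and}\qquad E\big[X_t^{\kappa+\delta};\,X_t\notin S\big]<\infty. \tag{1.3}
$$
So the Pareto tail is carried by a polynomially sparse set, even if every large integer has positive probability.

The proof of (1.3) borrows from the theory of directed polymers in a random environment. We use the coarse graining and the quadratic form by which Lacoin (2010), building on Giacomin et al. (2010), established very strong disorder in dimension $1+2$. The final step is a finite-volume criterion in the spirit of Comets and Vargas (2006). In our setting, the role of the environment is played by fractional parts of multiples of a single real number. These are dependent, and the distribution of that number is not known to be smooth.

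Section 2 derives the Pareto tail. Section 3 treats the Poisson operator, and Section 4 the binomial operator with general bounded innovations. Property (1.3) is proved in Section 5. Section 6 concludes and lists open problems.

## 2 The Tail of an INGARCH-CMEM

Let $p_j=P(\epsilon_t=j)$. We assume that the range $\mathcal E=\{j:p_j>0\}$ is finite with maximum $K$, and that $\theta=(a_0,a,b)$ satisfies
$$
a_0,a,b>0,\qquad a+b<1<Ka+b. \tag{2.1}
$$
Then $K\ge2$ and $0\in\mathcal E$. The condition $Ka+b>1$ makes a Pareto tail possible; for $Ka+b<1$, the stationary binomial CMEM is bounded.

Both operators are stochastically increasing in $m$. Thus, a monotone coupling gives $E|M_1-M_1'|=(a+b)|M_0-M_0'|$ for fixed starting values, and the Markov chain $(M_t)$ has a unique stationary distribution, see Aknouche and Francq (2021). We write $(M,\epsilon,X)$ for a stationary version of $(M_t,\epsilon_t,X_t)$, and $P_m,E_m$ for the chain started at $M_0=m$. Positive constants $c,C$ may change from line to line. Put
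$$
A_j=aj+b,\qquad \Pi_t=A_{\epsilon_0}\cdots A_{\epsilon_{t-1}},\qquad \Pi_0=1.
$$
By (2.1) and strict convexity, there is a unique $\kappa>1$ with $E[A_\epsilon^\kappa]=1$, and $E[A_\epsilon^r]<1$ for $0<r<\kappa$. We call the model *non-arithmetic* if the distribution of $\log A_\epsilon$ is. This holds if $\log A_K/\log b$ is irrational, in particular if $a,b$ are algebraically independent over $\mathbb Q$.

**2.1 Lemma** *Let $H\ge0$ be finite and measurable with $E_m[H(M_n)]\le\rho H(m)+C$ for some $n\ge1$, $\rho<1$ and all $m\ge0$. Then $E[H(M)]<\infty$.*

**Proof:** Iteration and stationarity give $E[\min\{H(M),x\}]\le E[\min\{\rho^jH(M)+C/(1-\rho),\,x\}]$. Let $j\to\infty$ and then $x\to\infty$. \#

The next result is obtained as in Basrak and Kevei (2022). It uses Corollary 2.4 of Goldie (1991) in the following form. Let the model be non-arithmetic, let $\Psi$ be a random function, and let $Y\ge0$ be independent of $(\Psi,A_\epsilon)$ and distributed like $\Psi(Y)$. If $\Psi(Y)^\kappa-(A_\epsilon Y)^\kappa$ is integrable, then
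$$
\lim_{x\to\infty}x^\kappa P(Y>x)=\frac{E[\Psi(Y)^\kappa-(A_\epsilon Y)^\kappa]}{\kappa\,E[A_\epsilon^\kappa\log A_\epsilon]}. \tag{2.2}
$$

**2.2 Proposition** *In the non-arithmetic case and for either operator, $P(M>x)\sim c_Mx^{-\kappa}$ and $P(X>x)\sim c_Xx^{-\kappa}$, where $c_M>0$ and $c_X=c_M\,E[\epsilon^\kappa]$.*

**Proof:** Given $(M,\epsilon)$, the variable $D=X-\epsilon M$ has mean zero and $r$th absolute moment at most $C_r(1+M)^{r/2}$. The next conditional mean is $\Psi(M)=A_\epsilon M+a_0+aD$. Hence $E_m[M_1^r]/m^r\to E[A_\epsilon^r]$ as $m\to\infty$, and Lemma 2.1 gives $E[M^r]<\infty$ for $r<\kappa$. Therefore,
$$
|\Psi(M)^\kappa-(A_\epsilon M)^\kappa|\le C(1+|D|)M^{\kappa-1}+C(1+|D|)^\kappa
$$
is integrable. The limit in (2.2) is positive, since $E[\Psi(M)^\kappa\mid M,\epsilon]\ge(A_\epsilon M+a_0)^\kappa$ by Jensen's inequality. Finally, $E|D|^{3\kappa/2}<\infty$, so $X$ and $\epsilon M$ have asymptotically equal tails. \#

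## 3 CMEMs with a Poisson Counting Series

For the Poisson operator, the pmf behaves as Proposition 2.2 suggests. The proof is a randomized version of the contour argument of Flajolet and Odlyzko (1990).

**3.1 Theorem** *In the non-arithmetic case, the CMEM with Poisson counting series satisfies $P(X=k)\sim\kappa\,c_X\,k^{-\kappa-1}$ as $k\to\infty$.*

**Proof:** The function $g_j(s)=bs+j(1-e^{-as})$ maps the half-plane $\operatorname{Re}s>0$ into itself, and $|g_j(s)|\le A_j|s|$ there. The Laplace transform $\phi$ of $M$ satisfies $\phi(s)=e^{-a_0s}E[\phi(g_\epsilon(s))]$. Define
$$
s_0=s,\qquad s_{t+1}=g_{\epsilon_t}(s_t),\qquad F_n(s)=\exp\Big(-a_0\sum_{t<n}s_t\Big),\qquad W=\sum_{t\ge0}\Pi_t.
$$
The variable $W\ge1$ has finite moments of all orders below $\kappa$. So (2.2) with $\Psi(y)=1+A_\epsilon y$ gives $P(W>x)\le Cx^{-\kappa}$. On the half-plane, $F_n$ converges almost surely to a function $F$, and $\phi=E[F]$.

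We extend $F$ in two ways. First, $|g_j(s)|\le A_j|s|e^{|s|}$ for all $s\in\mathbb C$. By induction, $\sum_t|s_t|\le1$ on the disc $|s|<1/(3W)$.

Second, suppose that $\pi/2\le|\arg s|\le3\pi/4$ and $0<|s|\le r$, with $r<\pi/4$ small. For $1\le j\le K$, the expansion
$$
g_j(s)=A_js\Big(1-\frac{ja^2}{2A_j}\,s+O(|s|^2)\Big)
$$
gives $|\arg g_j(s)|\le|\arg s|-c|s|$, while $g_0(s)=bs$. So for small $\lambda\in(0,1)$, the function $\Phi(s)=|\arg s|+\lambda|s|$ satisfies
$$
\Phi(g_j(s))\le\Phi(s)-c|s|\qquad(0\le j\le K).
$$
Let $\Omega$ be the union of the half-plane and $\{s\ne0:\Phi(s)<\pi/2+\lambda r\}$. For $s\in\Omega$, the last inequality applies to $s_t$ until it enters the half-plane, where it then stays. Hence the sum of the $|s_t|$ with $\operatorname{Re}s_t\le0$ is at most $\pi/c$.

The entire functions $F_n$ are thus bounded by a non-random constant on the union of $\Omega$ and the disc. By Vitali's theorem, $F$ extends analytically to this domain, with the same bound.

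Fix a small $\vartheta_0>0$ and then a much smaller $\eta>0$, both non-random. Let $1\le j\le K$ and $u=e^{x+\mathrm i\vartheta}$, where $|\vartheta|\le\pi$ and $0\le x\le\eta(|\vartheta|+1/W)$. Then $j(1-u)$ lies

- in the disc if $|\vartheta|\le\vartheta_0/W$;
- in $\Omega$ if $\vartheta_0/W\le|\vartheta|\le\vartheta_0$, because then $x\le\eta(1+1/\vartheta_0)|\vartheta|$;
- in the half-plane if $|\vartheta|\ge\vartheta_0$.

Cauchy's formula on the contour $x=\eta(|\vartheta|+1/W)$ now bounds the $k$th Taylor coefficient of $(1-u)F(j(1-u))$ by
$$
C\int_{1/W}^\infty ye^{-\eta ky}\,dy\ \le\ Ck^{-2}e^{-\eta k/(2W)}.
$$
By the tail bound for $W$, this has expectation $O(k^{-\kappa-2})$. Since $E[u^X]=\sum_jp_j\,\phi(j(1-u))$, we obtain $|P(X=k)-P(X=k-1)|\le Ck^{-\kappa-2}$. For $0<h<1$, comparison of $P(X=k)$ with the average of the pmf over $(k,k+hk]$ gives
$$
k^{\kappa+1}P(X=k)=c_X\,\frac{1-(1+h)^{-\kappa}}{h}+O(h)+o(1).
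$$
Let $k\to\infty$ and then $h\to0$. \#

## 4 CMEMs with a Binomial Multiplicative Operator

From now on, the operator is $\otimes$. It can be realized as $m\otimes j=\sum_{i=1}^j\lfloor m+V_i\rfloor$ with independent uniform variables $V_i$ on $[0,1)$. This defines the chain $(M_t)$ for all real starting values. We write $\chi(x)=\exp(2\pi\mathrm ix)$.

### 4.1 Representation by Phases

Let $Z_t\in\mathbb N_0^{\mathcal E}$ count how often each value occurs among $\epsilon_0,\dots,\epsilon_{t-1}$. For $z\in\mathbb N_0^{\mathcal E}$, put $|z|=\sum_jz_j$ and $A^z=\prod_jA_j^{z_j}$, so that $\Pi_t=A^{Z_t}$. As a polynomial in $(a,b)$, $A^z$ is homogeneous of degree $|z|$. Its coefficients are non-negative integers with sum at most $(K+1)^{|z|}$. By unique factorization, different $z$ give different polynomials.

Let $\mathbb T_n$ be the torus of all $\omega=(\omega_{ij})_{i+j<n}$ with $\omega_{ij}\in\mathbb R/\mathbb Z$, equipped with the maximum metric. The coordinates with $i+j=t$ form its $t$th *layer*. The *phase* $\omega_z$ is obtained by replacing each monomial $a^ib^j$ of $A^z$ by $\omega_{ij}$; it depends only on layer $|z|$. For $y\in\mathbb R$, the point $\iota(y)=(a^ib^jy\bmod1)_{i+j<n}$ has the phases $A^zy\bmod1$.

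Given $\omega\in\mathbb T_n$, put $N_0=0$ and, for $t<n$,
$$
\begin{aligned}
&U_t=\{\omega_{Z_t}+N_t\},&& B_t\sim\text{Bin}(\epsilon_t,U_t),\\
&\zeta_t=a_0+a(B_t-\epsilon_tU_t),&& N_{t+1}=A_{\epsilon_t}N_t+\zeta_t.
\end{aligned}\tag{4.1}
$$
If $\omega=\iota(m)$, then $M_t=\Pi_tm+N_t$ is the CMEM started at $m$, and $U_t=\{M_t\}$. With $C_0=a_0+K$, we have
$$
N_t=\Pi_t\sum_{s<t}\frac{\zeta_s}{\Pi_{s+1}},\qquad |N_t|\le C_0\,\Pi_tR_t,\qquad\text{where }R_t=\sum_{s=1}^t\frac1{\Pi_s}. \tag{4.2}
$$

Let $\tilde P,\tilde E$ refer to i.i.d. innovations with the tilted probabilities $\tilde p_j=p_jA_j^\kappa$. On the first $n$ steps, $\tilde P$ has the density $\Pi_n^\kappa$ with respect to $P$. Strict convexity gives $\tilde E[\log A_\epsilon]>0$ and $\varrho:=\tilde E[1/A_\epsilon]<1$. In particular, $R=\lim_tR_t$ satisfies $\tilde E[R]<\infty$.

**4.1.1 Lemma** *Let the innovations be given.*

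*(i) The chains started at $m$ and $m'$ can be coupled such that $|M_t-M_t'|\le|m-m'|$ for all $t$, with probability at least $1-K|m-m'|/(1-b)$.*

*(ii) If $(\theta',\omega')$ is within distance $\eta\le1$ of $(\theta,\omega)$, the recursions (4.1) can be coupled such that $|N_n-N_n'|\le C^n\eta$, with probability at least $1-C^n\eta$.*

**Proof:** Use the same uniform variables in both models, and note that $P(\lfloor y+V\rfloor\ne\lfloor y'+V\rfloor)\le|y-y'|$. As long as all roundings agree, $M_t-M_t'=b^t(m-m')$. A union bound gives (i).

For (ii), choose real representatives of $\omega,\omega'$ within distance $\eta$, and put $y_t=\omega_{Z_t}+N_t$. Then $\zeta_t=a_0+a\sum_{i\le\epsilon_t}(\lfloor y_t+V_{ti}\rfloor-y_t)$. As long as all roundings agree, $|N_{t+1}-N_{t+1}'|\le C|N_t-N_t'|+C^{t+1}\eta$. Induction and a union bound give (ii). \#

### 4.2 Failure of the Local Limit Theorem

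If $\{m\}$ is uniformly distributed, then $m\otimes K$ favours the multiples of $K$. This is expressed by
$$
\int_0^1\big(1-u+u\,\chi(1/K)\big)^K\,du=\frac1{K+1}. \tag{4.3}
$$
We show that a regular pmf would make $\{M\}$ asymptotically uniform, and would thereby contradict itself.

**4.2.1 Theorem** *If $a,b$ are algebraically independent, then $k^{\kappa+1}P(X=k)$ has no limit as $k\to\infty$.*

**Proof:** Suppose that the limit exists. By Proposition 2.2, it equals $\kappa c_X$. As $\epsilon=K$ and $\lfloor M\rfloor=k$ imply $Kk\le X\le Kk+K$, we get
$$
P(\lfloor M\rfloor=k)\le Ck^{-\kappa-1}. \tag{4.4}
$$
Let $\varphi\ge0$ be a non-zero Lipschitz function with compact support in $(0,\infty)$. By Proposition 2.2, $x^\kappa E[\varphi(yM/x)]\to c_\varphi y^\kappa$ for $y>0$, where $c_\varphi>0$. We claim that, for every rational $\xi\neq0$,
$$
\Gamma(x):=x^\kappa E\big[\varphi(M/x)\,\chi(\xi M)\big]\to0. \tag{4.5}
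$$

Put $P_z=P(Z_{|z|}=z)$, $\tilde P_z=(A^z)^\kappa P_z$, and $g_z(y)=E_y[\chi(\xi M_{|z|})\mid Z_{|z|}=z]$. By Lemma 4.1.1(ii), $g_z(y)$ equals $\chi(\xi A^zy)$ times a continuous function of the layers of $\iota(y)$ below $|z|$. Let $z\ne z'$ with $|z|\ge|z'|$. Then $g_z\overline{g_{z'}}$ is a uniform limit of trigonometric polynomials with frequencies $\xi(A^z-A^{z'})+Q(a,b)$, where $Q$ is an integer polynomial of degree below $|z|$. None of these frequencies vanishes, so $g_z\overline{g_{z'}}$ has mean value zero.

Fix $n$ and $\eta\in(0,1)$. By stationarity, we may replace $M$ in $\Gamma(x)$ by $M_t$ and average over $n\le t<2n$. Replacing $\varphi(M_t/x)$ by $\varphi(\Pi_tM_0/x)$ causes an error $o(1)$. Next, replace the starting value by $M_0+\eta V$, with $V$ uniform on $[0,1)$. By Lemma 4.1.1(i) and $E[\Pi_t^\kappa]=1$, this causes an error of at most $C\eta+o(1)$, with $C$ independent of $n$. By (4.4), the new starting value has a density bounded by $C\eta^{-1}y^{-\kappa-1}$. Substituting $y=xu$, we obtain
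$$
|\Gamma(x)|\le C\eta+o(1)+\frac{C}{\eta n}\int_0^\infty\Big|\sum_{n\le|z|<2n}P_z\,u^{-\kappa}\varphi(A^zu)\,g_z(xu)\Big|\,\frac{du}{u}.
$$
The integrand vanishes unless $|\log u|\le Cn$. Apply the Cauchy–Schwarz inequality and expand the square. The cross terms tend to zero as $x\to\infty$. The diagonal terms sum to at most $C\sum_z\tilde P_z^2\le Cn^{1/2}$, because $\tilde P_z\le Cn^{-1/2}$. Hence $\limsup|\Gamma(x)|\le C\eta+C\eta^{-1}n^{-1/4}$, which proves (4.5).

The function $f_j(m)=E[\chi((m\otimes j)/K)]$ is continuous and satisfies $f_j(m+1)=\chi(j/K)f_j(m)$. Its mean over the period $K$ is thus zero for $0<j<K$, and it is $1/(K+1)$ for $j=K$ by (4.3). Approximate $f_j$ uniformly by trigonometric polynomials, and use (4.5) and $|X-\epsilon M|\le K$. This gives
$$
x^\kappa E\big[\varphi(X/x)\,\chi(X/K)\big]\ \to\ \frac{p_KK^\kappa c_\varphi}{K+1}>0.
$$
By our assumption, however, the left-hand side equals $\kappa c_X\,x^{-1}\sum_k(k/x)^{-\kappa-1}\varphi(k/x)\chi(k/K)+o(1)$. Summation by parts shows that this tends to zero, a contradiction. \#

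## 5 Innovations with at Most Three Values

We now assume $\#\mathcal E\le3$ and prove (1.3). The idea is as follows. Dividing $M_n$ by the last few factors $A_{\epsilon_t}$ recovers an earlier conditional mean, up to rounding errors. These errors depend on the fractional part of that mean, so the quotient is biased modulo one. Hence the phases of $M_n/\Pi_n$ are biased along the unknown path $(Z_t)$. As this path is a random walk in at most two dimensions, the bias can be detected without knowing it. Few integers pass the resulting test.

### 5.1 Generic Parameters

We discard two null sets of parameters. The first lemma allows us to treat $\iota(y)$ as a uniform point of the torus.

**5.1.1 Lemma** *For almost all $(a,b)\in(0,1)^2$, for every $C$, and for all sufficiently large $L$, the following holds. If $F:\mathbb T_L\to[0,1]$ has Lipschitz constant at most $C^L$, and if $I$ is an interval of length $|I|\ge e^{L^7}$, then*
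$$
\frac1{|I|}\int_IF(\iota(y))\,dy\ \le\ \int_{\mathbb T_L}F(\omega)\,d\omega+e^{-L}.
$$

**Proof:** Let $Q\ne0$ be an integer polynomial in $(a,b)$ of degree below $L$, and let $\eta=e^{-L^6}$. The leading coefficient of $Q$ with respect to $a$ has modulus at least $\eta$, unless $b$ is within $\eta^{1/L}$ of one of its roots. For the other $b$, we have $|Q(a,b)|\ge\eta^2$, unless $a$ is within $\eta^{1/L}$ of a root of $Q(\cdot,b)$. So $\{|Q|<\eta^2\}$ has measure at most $4Le^{-L^5}$. There are $e^{O(L^4)}$ such polynomials with coefficients bounded by $e^{L^2}$. By the Borel–Cantelli lemma, for almost all $(a,b)$ and all large $L$, each of them satisfies $|Q(a,b)|\ge e^{-2L^6}$.

Now convolve $F$ with the Fejér kernel of degree $\lfloor e^{L^2}\rfloor$ in each of the at most $L^2$ coordinates. The uniform error is $O(C^LL^2e^{-L^2/2})$. Along $\iota(y)$, the result equals $\int F$ plus $e^{O(L^4)}$ terms $\chi(Q(a,b)y)$, with coefficients of modulus at most one. The average of each term over $I$ has modulus at most $e^{2L^6-L^7}$. \#

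The second lemma concerns the bias. Under $\tilde P$, let $(\epsilon_t,U_t,B_t)_{t\ge0}$ be i.i.d., with $U_t$ uniform and independent of $\epsilon_t$, and with $B_t,\zeta_t$ as in (4.1). Define
$$
Y_t^\infty=\chi\Big(U_t+\sum_{s\ge t}\zeta_s\,\frac{\Pi_t}{\Pi_{s+1}}\Big),\qquad \beta=\tilde E[Y_0^\infty]. \tag{5.1}
$$
The number $\beta$ plays a role similar to that of the non-vanishing Fourier coefficients in Erdős (1939).

**5.1.2 Lemma** *For almost all $\theta$ satisfying (2.1), we have $\beta\ne0$.*

**Proof:** Let $G$ be the conditional expectation of $\chi\big(U_0+a\sum_s(B_s-\epsilon_sU_s)/\Pi_{s+1}\big)$ given the innovations. Then $\beta=\tilde E[G\,\chi(a_0R)]$, and the distribution of $(G,R)$ does not depend on $a_0$. If all innovations equal $K$, then $R$ takes its minimal value $R_*=1/(A_K-1)$, and $G$ takes the value
$$
G_*=\psi_1(a/A_K)\prod_{t\ge2}\psi_0(a/A_K^t),\qquad \psi_j(x)=\int_0^1\chi\big((j-Kx)u\big)\big(1-u+u\chi(x)\big)^K\,du.
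$$
The functions $\psi_j$ are entire, with $\psi_0(0)=1$ and, by (4.3), $\psi_1(1/K)\ne0$. So the product converges absolutely, and $G_*\ne0$ for almost all $(a,b)$. Fix such a pair.

For $\eta>0$, the event $\{R<R_*+\eta\}$ has positive probability. Since $1/\Pi_t\ge A_K^{-t}$ for each $t$, this event implies $\sum_{t>n}1/\Pi_t\le\eta+R_*A_K^{-n}$. If $\eta$ is small in terms of $n$, it also implies $\epsilon_0=\dots=\epsilon_{n-1}=K$, and hence $|G-G_*|\le C(\eta+A_K^{-n})$. Therefore, the complex measure $\tilde E[G;\,R\in\cdot\,]$ on $(0,\infty)$ is not zero.

Its Fourier transform $a_0\mapsto\beta$ is thus not identically zero. It extends to a bounded continuous function on the closed upper half-plane that is analytic in the interior. By the F. and M. Riesz uniqueness theorem, the real zeros of such a function form a null set. \#

We call $\theta$ *generic* if it satisfies (2.1), if $a,b$ are algebraically independent, and if the conclusions of both lemmas hold.

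### 5.2 Uniformly Distributed Starting Values

**5.2.1 Proposition** *Let $\theta$ be generic. There is $c>0$ such that, for arbitrarily large $L$, there are a set $S_L\subset\mathbb Z$ and a set $\mathcal H_L\subset\mathcal E^L$ of $\tilde P$-probability at least $4/5$ with the following property. For all intervals $I$ with $|I|\ge e^{L^8}$ and all innovation sequences $\boldsymbol\epsilon\in\mathcal H_L$,*
$$
\#(S_L\cap I)\le e^{-cL}|I|,\qquad \int_IP_y\big(\lfloor M_L\rfloor\notin S_L\mid\boldsymbol\epsilon\big)\,dy\le e^{-cL}|I|.
$$

**Proof:** Put $\tau=|\beta|^2/6$ and $L=3\ell J$. The integer $\ell$ will be large but fixed, and then $J\to\infty$. Let $h=\sum_{r=1}^\ell1/r$ and $\Lambda=h^{1/8}$. In Steps 1–4, $\omega$ is uniform on $\mathbb T_L$ and independent of the innovations, and constants do not depend on $\ell$ or $J$.

*Step 1: The test statistic.* Write $\bar z=z-|z|\,\tilde p$, and let $\|\cdot\|$ be the maximum norm. For $0\le j<J$ and $x\in\mathbb Z^{\mathcal E}$, define
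$$
Q_{j,x}(\omega)=\sum_{z,z'}w(z,z')\,\chi(\omega_z+\omega_{z'}).
$$
Here, with $r=|z'|-|z|$, we set $w(z,z')=1/(\ell hr)$ if
$$
3\ell j\le|z|<3\ell j+\ell,\qquad1\le r\le\ell,\qquad\|\bar z-\sqrt\ell\,x\|\le\Lambda\sqrt\ell,\qquad\|\bar z'-\bar z\|\le\Lambda\sqrt r,
$$
and $w(z,z')=0$ otherwise. This is a rescaled version of the kernel in Lacoin (2010, Section 4).

Since $\#\mathcal E\le3$, a ball of radius $d\ge1$ contains at most $9d^2$ points $z$ with a given value of $|z|$. This is the only essential use of that assumption. It gives
$$
\sum_{z,z'}w(z,z')^2\le C\Lambda^2\ell^2\sum_{r=1}^\ell\frac{\Lambda^2r}{(\ell hr)^2}=Ch^{-1/2}. \tag{5.2}
$$
Call $(x_0,\dots,x_{J-1})$ *admissible* if $x_0=0$ and $\sum_j\|x_{j+1}-x_j\|_1\le60J$. There are at most $e^{60J}\big(\sum_{k\in\mathbb Z}e^{-|k|}\big)^{3J}\le e^{63J}$ admissible sequences. Taking the maximum over them, put
$$
T(\omega)=\max\ \frac1J\sum_{j<J}\min\big\{1,|Q_{j,x_j}(\omega)|\big\}.
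$$

*Step 2: The statistic is small at a uniform point.* The characters occurring in $Q_{j,x}$ are distinct, so $\int|Q_{j,x}|^2\le Ch^{-1/2}$ by (5.2). Let $\lambda=65/\tau$. For large $\ell$,
$$
\int\exp\big(\lambda\min\{1,|Q_{j,x}|\}\big)\,d\omega\le1+e^\lambda\int|Q_{j,x}|\,d\omega\le2.
$$
Different $j$ involve different layers and are therefore independent. Markov's inequality yields
$$
P\big(T(\omega)\ge\tau\big)\le e^{63J}\,2^J\,e^{-65J}\le e^{-J}. \tag{5.3}
$$

*Step 3: The phases after $L$ steps.* Run (4.1) from $\omega$. Given the innovations, $\omega_{Z_t}$ is a non-zero integer linear form in layer $t$, whereas $N_t$ involves only lower layers. Hence the triples $(\epsilon_t,U_t,B_t)_{t<L}$ are i.i.d. as in (5.1). Let $\mathcal G$ be the $\sigma$-field generated by them. The triples depend on $\omega$ only through the values $\omega_{Z_t}$, and they determine these values. Given $\mathcal G$, the layers are thus independent, and layer $t$ is uniform on a coset of the subgroup $\{\omega_{Z_t}=0\}$.

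Fix $v\in[0,1]$, and put
$$
\omega^*=\omega+\iota\big((N_L+v)/\Pi_L\big),\qquad Y_z=\chi(\omega_z^*).
$$
The shift is $\mathcal G$-measurable. So a character of layer $t$, evaluated at $\omega^*$, has conditional mean zero unless its polynomial is an integer multiple of $A^{Z_t}$. Every polynomial $A^z$ takes the value one at $(a,b)=(0,1)$. Hence $A^z$ is such a multiple only if $z=Z_t$, and $A^z-A^{z'}$ is one only if $z=z'$. For $|z|=|z'|=t$, this shows that
$$
E[Y_z\mid\mathcal G]=0\ \text{ if }z\ne Z_t,\qquad E[Y_z\overline{Y_{z'}}\mid\mathcal G]=0\ \text{ if }z\ne z'. \tag{5.4}
$$
On the path, (4.2) gives
$$
Y_{Z_t}=\chi\Big(U_t+\sum_{s=t}^{L-1}\zeta_s\frac{\Pi_t}{\Pi_{s+1}}+v\,\frac{\Pi_t}{\Pi_L}\Big). \tag{5.5}
$$

*Step 4: The statistic is large at $\omega^*$.* Let $x_j$ be the coordinatewise integer part of $\bar Z_{3\ell j}/\sqrt\ell$. Then $\tilde E\|x_{j+1}-x_j\|_1\le6$, so $(x_j)$ is admissible with probability at least $9/10$. Write
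$$
Q_{j,x_j}(\omega^*)=Q_j^{(0)}+Q_j^{(1)}+Q_j^{(2)},
$$
according to how many of the two points $z,z'$ lie on the path $(Z_t)$.

By (5.4) and the independence of the layers, the terms of $Q_j^{(0)}$ are orthogonal given $\mathcal G$. So its conditional second moment is bounded by (5.2). Next, $Q_j^{(1)}=\sum_z\alpha_zY_z$, where $z$ runs through the points off the path and $\alpha_z$ is $\mathcal G$-measurable. The definition of $w$ gives $|\alpha_z|\le2/\ell$ and $\sum_z|\alpha_z|\le C\ell\Lambda^2/h$, so $\sum_z|\alpha_z|^2\le C\Lambda^2/h$. For large $\ell$, the variables
$$
\Delta_j=\min\big\{1,\,|Q_j^{(0)}+Q_j^{(1)}|\big\}
$$
therefore have conditional means at most $\tau$. They are independent given $\mathcal G$.

For $t\le L-\ell$, define $\hat Y_t$ like (5.5), but without $v$ and with the sum restricted to $s<t+\ell$. Then $|Y_{Z_t}-\hat Y_t|\le d_t:=C\sum_{s=t+\ell}^L\Pi_t/\Pi_s$, and $\tilde E[d_t]\le C\varrho^\ell$. Summing over $3\ell j\le s<3\ell j+\ell$ and $1\le r\le\ell$, put
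$$
\hat Q_j=\sum_{s,r}\frac{\hat Y_s\hat Y_{s+r}}{\ell hr},\qquad
D_j=\sum_{s,r}\frac{\mathbb 1\big(w(Z_s,Z_{s+r})=0\big)+d_s+d_{s+r}}{\ell hr}.
$$
Then $|Q_j^{(2)}-\hat Q_j|\le D_j$. The variable $D_j$ depends only on the innovations, and Chebyshev's inequality gives $\tilde E[D_j]\le C\Lambda^{-2}+C\varrho^\ell$.

The $\hat Q_j$ depend on disjoint blocks of triples, so they are independent given the innovations. Moreover, $\tilde E|\hat Q_j-\beta^2|\to0$ as $\ell\to\infty$. Indeed, replacing $\hat Y_t$ by $Y_t^\infty$ costs $O(\varrho^\ell)$ in mean. The sequence $(Y_t^\infty)$ is bounded, stationary and ergodic. By the ergodic theorem and summation by parts, both $h^{-1}\sum_rY^\infty_{s+r}/r$ and $\ell^{-1}\sum_sY_s^\infty$ converge to $\beta$ in mean, the former uniformly in $s$.

Let $\mathcal H_L$ consist of those $\boldsymbol\epsilon$ for which $(x_j)$ is admissible and
$$
\frac1J\sum_{j<J}\Big(D_j+E\big[|\hat Q_j-\beta^2|\ \big|\ \boldsymbol\epsilon\big]\Big)\le\tau.
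$$
This set does not depend on $v$. By Markov's inequality, we can fix $\ell$ so large that $\tilde P(\mathcal H_L)\ge4/5$ for all $J$. For $\boldsymbol\epsilon\in\mathcal H_L$,
$$
T(\omega^*)\ge6\tau-\frac1J\sum_{j<J}\big(\Delta_j+D_j+|\hat Q_j-\beta^2|\big).
$$
Apply Hoeffding's inequality to the $\Delta_j$ given $\mathcal G$, and to the $|\hat Q_j-\beta^2|\le2$ given $\boldsymbol\epsilon$, each time with deviation $\tau$. This yields
$$
P\big(T(\omega^*)<2\tau\mid\boldsymbol\epsilon\big)\le2e^{-\tau^2J/2}\qquad(\boldsymbol\epsilon\in\mathcal H_L). \tag{5.6}
$$

*Step 5: Real starting values.* If $\omega=\iota(y)$, then $\omega^*=\iota((M_L+v)/\Pi_L)$. Let $\mathcal B=\{y\in\mathbb R:T(\iota(y))\ge3\tau/2\}$. Choose Lipschitz functions $f_1,f_2$ with
$$
\mathbb 1_{[3\tau/2,1]}\le f_1\le\mathbb 1_{[\tau,1]},\qquad\mathbb 1_{[0,3\tau/2]}\le f_2\le\mathbb 1_{[0,2\tau)}\qquad\text{on }[0,1].
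$$
The function $f_1(T(\omega))$ has Lipschitz constant at most $C^L$. By Lemma 4.1.1(ii), so has $\omega\mapsto E[f_2(T(\omega^*))\mid\omega,\boldsymbol\epsilon]$. For $|I|\ge e^{L^7}$ and $\boldsymbol\epsilon\in\mathcal H_L$, Lemma 5.1.1 together with (5.3) and (5.6) gives
$$
|\mathcal B\cap I|\le e^{-cL}|I|,\qquad\int_IP_y\big(M_L+v\notin\Pi_L\mathcal B\mid\boldsymbol\epsilon\big)\,dy\le e^{-cL}|I|,
$$
uniformly in $v$.

Let $S_L$ consist of the integers $k$ with $|[k,k+2]\cap A^z\mathcal B|\ge1/2$ for some $|z|=L$. For $|I|\ge e^{L^8}$, the first inequality implies $\#(S_L\cap I)\le CL^2e^{-cL}|I|$. If $\lfloor M_L\rfloor\notin S_L$, then $M_L+v\notin\Pi_L\mathcal B$ for at least half of all $v\in[0,1]$. Integrating the second inequality over $v$ and decreasing $c$ completes the proof. \#

### 5.3 Arbitrary Starting Values

After $n$ steps with $Z_n=z$, the value $M_n$ typically ranges over an interval of length of order $A^z$. We therefore measure a set $\mathcal D$ of pairs $(z,k)$, with $|z|=n$ and $k\in\mathbb Z$, by its *weight* $\sum_{(z,k)\in\mathcal D}1/A^z$. The next proof uses a dichotomy: at an intermediate time, the distribution is either already concentrated, or it is spread out enough for Proposition 5.2.1 to apply.

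**5.3.1 Proposition** *Let $\theta$ be generic. There are arbitrarily large $n$ such that, for every $m\in\mathbb R$, some set $\mathcal D$ of weight at most $\exp(-n^{1/10})$ satisfies $\tilde P_m\big((Z_n,\lfloor M_n\rfloor)\in\mathcal D\big)\ge2/3$.*

**Proof:** Take a large $L$ from Proposition 5.2.1. Put $t=L^9$, $n=t+L$, $\Pi^\circ=\Pi_n/\Pi_t$, and $C_1=1+100\,C_0\tilde E[R]$. By (4.2), Markov's inequality and the law of large numbers, the event $\Omega$ defined by
$$
|M_t-\Pi_tm|\le C_1\Pi_t,\qquad\Pi_t\ge e^{L^8}, \tag{5.7}
$$
$$
|M_n-\Pi^\circ M_t|\le C_1\Pi^\circ,\qquad\Pi^\circ\ge1,\qquad(\epsilon_t,\dots,\epsilon_{n-1})\in\mathcal H_L \tag{5.8}
$$
has probability at least $3/4$.

Partition $\mathbb R$ into cells of length $\eta=(1-b)/(100K)$. Call the pair of a point $z$ and a cell $I$ *heavy* if $\tilde P_m(Z_t=z,\,M_t\in I)>e^{cL/2}/A^z$, and *light* otherwise. The sum of $1/A^z$ over all heavy pairs is at most $e^{-cL/2}$.

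Let $\mathcal D_1$ be the set of values of $(Z_n,\lfloor M_n\rfloor)$ that can be reached on $\Omega$ from a heavy pair. For each heavy pair and each of the at most $(L+1)^2$ increments $z'=Z_n-Z_t$, condition (5.8) leaves at most $CA^{z'}$ integers. So $\mathcal D_1$ has weight at most $CL^2e^{-cL/2}$.

For the light pairs, start a second chain $M'$ at time $t$ from a uniform point of the cell containing $M_t$, with the same innovations. By Lemma 4.1.1(i), $|M_n-M_n'|<1$ with probability at least $0.99$. Consider the event that $Z_t=z$, that the pair is light, and that (5.7) holds. Restricted to this event, the distribution of $M_t'$ has a density of at most $e^{cL/2}/(\eta A^z)$, supported in an interval of length $4C_1A^z\ge e^{L^8}$. Applying Proposition 5.2.1 and summing over $z$, we get
$$
\tilde P_m\big(\Omega,\ \text{the pair is light},\ \lfloor M_n'\rfloor\notin S_L\big)\le Cn^2e^{-cL/2}.
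$$

Let $\mathcal D_2$ consist of the $(z,k)$ with $|z|=n$, $A^z\ge e^{L^8}$, $|k-A^zm|\le3C_1A^z$, and $k$ within distance one of $S_L$. Its weight is at most $Cn^2e^{-cL}$. On $\Omega$, we have $|M_n-\Pi_nm|\le2C_1\Pi_n$. So $\mathcal D=\mathcal D_1\cup\mathcal D_2$ has probability at least $0.74-Cn^2e^{-cL/2}$. Since $L\sim n^{1/9}$, the claim follows. \#

### 5.4 The Stationary Distribution

**5.4.1 Theorem** *Consider the binomial CMEM with an innovation distribution $p$ that takes at most three values. For almost all $\theta$ satisfying (2.1), there are $\delta>0$ and $S\subset\mathbb N_0$ such that*
$$
\#\big(S\cap[0,x]\big)=O(x^{1-\delta}),\qquad E\big[X^{\kappa+\delta};\,X\notin S\big]<\infty.
$$
*For each such $\theta$ and each $K'\ge K$, the conclusion also holds for all $(\theta',p')$ sufficiently close to $(\theta,p)$, where $p'$ is any distribution on $\{0,\dots,K'\}$ with mean one. In particular, it holds on an open subset of full measure of the region (2.1).*

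**Proof:** Let $\theta$ be generic, and let $n$ be as in Proposition 5.3.1. Its value is fixed in Step 2.

*Step 1: Nearby models.* Mark the quantities of the model $(\theta',p')$ by primes. Both $\kappa'$ and $\tilde p'$ depend continuously on $(\theta',p')$. By Kronecker's theorem, $\iota(\mathbb R)$ is dense in $\mathbb T_n$. For any starting value $m'$, we can thus find $m\in\mathbb R$ with $\iota(m)$ arbitrarily close to $\iota'(m')$.

Let $(\theta',p')$ be close enough to $(\theta,p)$, depending on $n$ but not on $m'$. By Lemma 4.1.1(ii), the two tilted models can be coupled such that, with probability at least $0.99$, the first $n$ innovations agree and $|N_n-N_n'|\le1$. In that case, $\lfloor M_n'\rfloor$ is within distance two of $\lfloor M_n\rfloor+(A')^{Z_n}m'-A^{Z_n}m$. So with probability at least $0.65$, the pair $(Z_n',\lfloor M_n'\rfloor)$ lies in a set of weight at most $10\exp(-n^{1/10})$.

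Take the union of these sets over a grid of starting values in $[k,k+1]$ with mesh at most $(1-b')/(100K')$. Enlarge it by one in the integer coordinate, and apply Lemma 4.1.1(i). We now drop all primes. We have found sets $\mathcal D_k$ of weight at most $w_n=C\exp(-n^{1/10})$ such that
$$
\tilde P_m\big((Z_n,\lfloor M_n\rfloor)\in\mathcal D_{\lfloor m\rfloor}\big)\ge1/2\qquad\text{for all }m\ge0. \tag{5.9}
$$
The constants $C$, $C_0$ and $\tilde E[R]$ are bounded in a fixed neighbourhood of the original model, independently of $n$.

*Step 2: A fractional moment bound.* For $k,k'\in\mathbb N_0$, define
$$
q(k,k')=\sum_{|z|=n}\left(\frac{\mathbb 1\big((z,k')\in\mathcal D_k\big)}{2w_nA^z}+\frac{1+A^z}{8(n+1)^K\big(1+A^z+|k'-A^zk|\big)^2}\right).
$$
There are at most $(n+1)^K$ values of $z$, and $\sum_{k'}d/(d+|k'-y|)^2\le3$ for $d\ge1$ and $y\in\mathbb R$. Hence $\sum_{k'}q(k,k')\le7/8$.

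Put $\Xi=\Pi_n\,q(\lfloor m\rfloor,\lfloor M_n\rfloor)$. On the event in (5.9), $\Xi\ge1/(2w_n)$. By (4.2), we always have $\big|\lfloor M_n\rfloor-\Pi_n\lfloor m\rfloor\big|\le(1+\Pi_n)(1+C_0R_n)$, and thus
$$
\Xi\ge\frac1{8(n+1)^K(2+C_0R_n)^3}.
$$
Together, these bounds give
$$
\tilde E_m[\log\Xi]\ \ge\ \tfrac12\log\frac1{2w_n}-\log\big(8(n+1)^K\big)-3\log\big(2+C_0\tilde E[R]\big).
$$
Fix $n$ so large that the right-hand side is at least one. This also fixes the neighbourhood in Step 1.

For this $n$, the variables $\log\Xi$ and $\log\Pi_n$ are bounded uniformly in $m$. A Taylor expansion yields $s\in(0,1)$ with $\tilde E_m[\Xi^{-s}]\le1-s/2$, and then $\delta\in(0,1)$ with $\tilde E_m[\Pi_n^{2\delta}\,\Xi^{-s}]\le1-s/4$. With $r=\kappa+2\delta-s$, removing the tilt gives
$$
E_m\big[\Pi_n^r\,q(\lfloor m\rfloor,\lfloor M_n\rfloor)^{-s}\big]\le1-s/4\qquad\text{for all }m\ge0. \tag{5.10}
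$$

*Step 3: The sparse set.* Let $\sigma_0(k)=2^{-k}$ and $\sigma=\sum_{j\ge0}\sigma_0q^j$, where $q$ acts as a matrix on row vectors. Then $\sum_k\sigma(k)\le16$ and $\sigma(k')\ge\sigma(k)\,q(k,k')$. So the function $H(m)=m^r\sigma(\lfloor m\rfloor)^{-s}$ satisfies
$$
\frac{H(M_n)}{H(m)}\le\Big(\frac{M_n}{m}\Big)^r\,q(\lfloor m\rfloor,\lfloor M_n\rfloor)^{-s}.
$$
As $m\to\infty$, $M_n/(\Pi_nm)$ tends to one uniformly. By (5.10), $E_m[H(M_n)]\le(1-s/8)H(m)$ for large $m$. For bounded $m$, both $M_n$ and $H(M_n)$ are bounded. Lemma 2.1 now gives $E[H(M)]<\infty$.

Let $S_0=\{0\}\cup\{k\ge1:\sigma(k)\ge k^{\delta-1}\}$. This set has at most $1+16x^{1-\delta}$ elements up to $x$. If $k=\lfloor m\rfloor\notin S_0$, then $H(m)\ge k^{r+s(1-\delta)}\ge k^{\kappa+\delta}$. Finally, put
$$
S=\{jk+i:\ k\in S_0,\ 0\le i\le j\le K\}.
$$
This set also has $O(x^{1-\delta})$ elements up to $x$. By (1.2), $X\notin S$ implies $\lfloor M\rfloor\notin S_0$ and $X\le2K\lfloor M\rfloor$. Hence $E[X^{\kappa+\delta};X\notin S]\le(2K)^{\kappa+\delta}E[H(M)]<\infty$. \#

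**5.4.2 Corollary** *In the situation of Theorem 5.4.1, we have $P(X=k)\le k^{-\kappa-1-\delta/2}$ for all but $O(x^{1-\delta/2})$ of the integers $k\le x$. In the non-arithmetic case, also*
$$
P(X\in S\mid X>x)=1-O(x^{-\delta}).
$$

**Proof:** Each exceptional $k\le x$ outside $S$ contributes at least $x^{\delta/2-1}$ to the finite expectation in Theorem 5.4.1. The second claim follows from Markov's inequality and Proposition 2.2. \#

These results are not caused by gaps in the support, as the following example shows.

**5.4.3 Example** Let $\mathcal E=\{0,1,2\}$. Then, for almost all $\theta$, every sufficiently large $k$ has $P(X=k)>0$.

To see this, note that the transition probabilities are continuous in $m$, so the support of $M$ is closed under all possible transitions. Repeated zero innovations show that it contains $m_*=a_0/(1-b)$. For almost all $\theta$, no point reachable from $m_*$ is an integer, and $\log A_2/\log b$ is irrational.

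The points reachable from $m_*$ by $t$ innovations equal to $2$ have gaps of at most $a$. This follows by induction, because neighbouring points share a possible count. The smallest and the largest of these points are $(u_-+o(1))A_2^t$ and $(u_++o(1))A_2^t$. Here $u_+>u_-\ge0$, since their distance is at least $2aA_2^{t-1}$. A further $j$ zero innovations contract this set by the factor $b^j$ towards $m_*$. By irrationality, the resulting intervals, with $t\ge1$ and $j$ in a sufficiently long finite range, cover a half-line. So every large $k$ is within distance $a<1$ of the support of $M$, and the innovation $1$ produces it with positive probability.

## 6 Conclusions and Future Research

The two operators of Weiß and Zhu (2024) lead to the same tail index, but to different distributions of large counts. Poisson compounding yields a regularly varying pmf, whereas the binomial multiplicative operator typically does not. For innovations with at most three values, and for small perturbations of them, its Pareto tail is typically carried by a polynomially sparse set of integers. A Pareto approximation is thus justified for exceedance probabilities of the binomial CMEM, but not for its point probabilities.

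Several questions remain open. First, our argument gives no useful numerical value for $\delta$, and we do not claim that the sparsity is visible at usual sample sizes. Second, the open set in Theorem 5.4.1 contains a dense set of rational parameters, but the proof does not decide whether a given point belongs to it. For instance, the designs $\theta=(3,0.35,0.5)$ and $(1,0.25,0.65)$, which Weiß and Zhu simulate with three-point innovations, satisfy (2.1) but are not individually covered. Third, innovations with four or more values correspond to polymers with at least three space dimensions, where a weak disorder phase exists. Theorem 4.2.1 still applies to them, but we do not know whether (1.3) can fail. Finally, unbounded innovations and higher model orders deserve to be studied.
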